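\documentclass{article}
\usepackage[paper=letterpaper,centering,margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[square,numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\Rg}{\mathcal{R}\!g}

\begin{document}
\title{A Note on Integrating the Regret of Soft-max in Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Walton \cite{walton} bounds the regret of the soft-max policy gradient o.d.e.\ by $(N^2/\alpha)\log T$ to leading order, for $N$ arms and learning rate $\alpha$.
That proof and its relatives \cite{mei,lattimore,jia} need a separate argument to control the probability of the optimal arm.
We give a proof with no such step: one cancellation bounds each arm's regret rate by the derivative of a logarithm. It yields $N-1$ in place of $N^2$.
A few more lines give a bound at each time and the exact asymptotic constant.
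We finish with a comparison to the earlier arguments.
\end{abstract}

\noindent\hrulefill

\noindent\textbf{Multi-arm bandits.}
Let $\mathcal A$ be a set of $N$ arms, where arm $a$ has mean reward $r_a\in[0,1]$. Fix an arm $a^\star$ of largest mean and write $\Delta_a=r_{a^\star}-r_a\in[0,1]$. Ties are allowed.

\smallskip
\noindent\textbf{Soft-max policy gradient.}
Weights $w_a\in\mathbb R$ determine the probabilities of playing the arms through
\[
p_a=\frac{e^{w_a}}{Z},\qquad Z=\sum_{b\in\mathcal A}e^{w_b}.
\]
The algorithm moves the weights along the gradient of the mean reward $\sum_a p_ar_a$, with a constant learning rate $\alpha>0$.

\smallskip
\noindent\textbf{O.d.e.}
With $I_{ab}$ the indicator of $a=b$, the model of \cite{walton} is
\[
\dot w_a=\alpha\sum_{b\in\mathcal A}p_b\,(r_b-r_{a^\star})(I_{ab}-p_a).
\]
The right-hand side is smooth and bounded, so there is a unique solution for all $t\ge0$. Adding a constant to all the weights does not affect the probabilities. For the uniform start $p_a(0)=1/N$ we may therefore take $w(0)=0$.

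\smallskip
\noindent\textbf{Regret.}
The regret rate and the regret are
\[
rg(t)=\sum_{a\in\mathcal A}\Delta_ap_a(t)\in[0,1],
\qquad
\Rg(T)=\int_0^T rg(t)\,dt .
\]
In this notation the o.d.e.\ reads
\begin{equation}\label{ode}
\dot w_a=\alpha\,p_a\,(rg-\Delta_a).
\end{equation}

\smallskip
\noindent\textbf{Regret bound.}
Theorem 1 of \cite{walton} is written $\Rg(T)\sim (N^2/\alpha)\log T$. What is proved there is the upper bound $\Rg(T)\le(1+o(1))(N^2/\alpha)\log T$. This is how the statement must be read, since Theorem \ref{exact} below rules out a two-sided equivalence. The following result implies that upper bound.

\begin{theorem}\label{main}
If $p_a(0)=1/N$ for every $a\in\mathcal A$, then for all $T\ge1$,
\[
\Rg(T)\le\frac{N-1}{\alpha}\log(NT)+N .
\]
\end{theorem}

\begin{proof}
Let $\tau(t)=\int_0^t\alpha/Z(s)\,ds$. Since $p_ae^{-w_a}=1/Z$, equation \eqref{ode} says that $\frac{d}{dt}e^{-w_a}=(\Delta_a-rg)\,\dot\tau$. Subtracting the same equation for $a^\star$ cancels $rg$, and integrating gives
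\begin{equation}\label{key}
e^{-w_a}-e^{-w_{a^\star}}=\Delta_a\tau .
\end{equation}
In particular $\Delta_a\tau\le e^{-w_a}$, so for $t>0$,
\begin{equation}\label{log}
\Delta_ap_a\le\frac{1}{Z\tau}=\frac1\alpha\,\frac{d}{dt}\log\tau .
\end{equation}
Sum over $a\ne a^\star$, integrate over $[1,T]$, and use $rg\le1$ on $[0,1]$:
\[
\Rg(T)\le1+\frac{N-1}{\alpha}\log\frac{\tau(T)}{\tau(1)} .
\]
By \eqref{ode}, $\dot w_{a^\star}\ge0$ and every $\dot w_a\le\alpha$, so $1\le Z(t)\le Ne^{\alpha t}$. Hence $\tau(T)/\tau(1)\le Ne^{\alpha}T$, which gives the claim.
\end{proof}

\noindent
The upper bound on $Z$ serves only to make the additive constant explicit. The proof also covers any start at which $a^\star$ has the largest weight: normalize $w_{a^\star}(0)=0$, and \eqref{key} holds with $\ge$ in place of $=$.

\noindent\hrulefill

\noindent\textbf{A 2nd bound and the exact constant.}
Theorem \ref{main} does not depend on anything that follows. Continuing from \eqref{key}, we can also bound each probability at each time and find the true growth of the regret.

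\begin{theorem}\label{exact}
If $p_a(0)=1/N$ for every $a\in\mathcal A$, then for all $t,T\ge0$,
\[
p_a(t)\le\frac{1}{1+\alpha\Delta_at},
\qquad
\Rg(T)\le\frac1\alpha\sum_{a\ne a^\star}\log(1+\alpha\Delta_aT).
\]
If exactly $m<N$ arms are optimal, then
\[
\lim_{T\to\infty}\frac{\Rg(T)}{\log T}=\lim_{t\to\infty}t\;rg(t)=\frac{m(N-m)}{\alpha N}.
\]
\end{theorem}

\begin{proof}
Put $\eta=Z\tau$. Multiplying \eqref{key} by $Z$, and then averaging over $a$ with respect to $p$, gives
\begin{equation}\label{path}
\frac1{p_a}=\frac1{p_{a^\star}}+\eta\,\Delta_a,
\qquad
N=\frac1{p_{a^\star}}+\eta\;rg .
\end{equation}
Subtract the first equation from the second and multiply by $p_a$:
\begin{equation}\label{drift}
\eta\,p_a(rg-\Delta_a)=Np_a-1 .
\end{equation}
Since $\dot Z=Z\sum_ap_a\dot w_a$, equations \eqref{ode} and \eqref{drift} and the Cauchy--Schwarz inequality give
\[
\dot\eta=\alpha+\eta\sum_ap_a\dot w_a
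=\alpha+\alpha\sum_ap_a(Np_a-1)
=\alpha N\sum_ap_a^2\ \ge\ \alpha .
\]
Thus $\eta(t)\ge\alpha t$, and \eqref{path} gives $1/p_a\ge1+\alpha\Delta_at$. This is the first bound. Multiplying that bound by $\Delta_a$, summing and integrating gives the second.

By the first bound, $p_a\to0$ for each suboptimal arm. By \eqref{path}, the $m$ optimal arms have equal probabilities, so each of these tends to $1/m$. Hence $\dot\eta\to\alpha N/m$, and so $\eta/t\to\alpha N/m$. Also $\eta\;rg\to N-m$ by \eqref{path}. Dividing gives the limit of $t\;rg(t)$, and integrating gives that of $\Rg(T)/\log T$.
\end{proof}

\noindent
With a unique optimal arm the constant is $(1-1/N)/\alpha$. With $m=N/2$ it is $N/(4\alpha)$, so the linear dependence on $N$ in Theorem \ref{main} cannot be improved in general. If $m=N$ the regret is zero.

\smallskip
\noindent\textbf{SAMBA and barriers.}
The second algorithm in \cite{walton}, SAMBA, has the o.d.e.\ $\dot p_a=-\alpha\Delta_ap_a^2$ for $a\ne a^\star$. It is solved there directly, with $p_a(t)=1/(N+\alpha\Delta_at)$, and we have nothing to simplify in that calculation. Theorem \ref{exact} shows that soft-max obeys a bound of the same form. Walton motivates SAMBA by barrier methods, and for soft-max the connection is exact. For $t>0$, \eqref{path} is the optimality condition for
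\[
\text{minimize}\quad\sum_{a}\Delta_ap_a-\frac1\eta\sum_a\log p_a
\quad\text{over positive probability vectors } p .
\]
So the soft-max trajectory is the central path of the logarithmic barrier, and the inequality $\Delta_ap_a\le1/\eta$ in \eqref{log} is the familiar duality gap estimate on that path \cite[Section 11.2]{boyd}.

\noindent\hrulefill

\noindent\textbf{Discussion on Earlier Arguments.}
The proofs in \cite{walton,mei,lattimore,jia} all reach the regret through the optimal arm's gradient, which in our setting is $\dot w_{a^\star}=\alpha\,p_{a^\star}\,rg$. They then have to remove the factor $p_{a^\star}$.

Walton differentiates $rg$, identifies a squared gradient norm, bounds that norm from below, and solves the resulting inequality $\frac{d}{dt}rg\le-\alpha\,p_{a^\star}^2(rg)^2$. He then needs $p_{a^\star}\ge1/N$ for all time, and refers to \cite{agarwal,mei} for a formal lower bound. Mei et al.\ \cite{mei} give the corresponding argument in discrete time. Lattimore \cite{lattimore} treats a diffusion model. With the noise removed, his argument combines the invariance of $p_{a^\star}\ge p_a$, the conservation of $\sum_aw_a$, and a logarithmic lower bound on each weight. Jia and Ouyang \cite{jia} replace the invariance step by a Lyapunov function summed over sets of suboptimal arms. Their Theorem 1 already has the leading coefficient $(N-1)/\alpha$. It assumes a unique optimal arm and has an additive term that depends on the gaps.

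The proof of Theorem \ref{main} instead reads the regret off \eqref{key} and uses only the sign of $\dot w_{a^\star}$. It never differentiates $p$ or $rg$. It needs no lower bound on $p_{a^\star}$ or on the gradient norm, and it does not use the conservation of $\sum_a w_a$.

The substitution $e^{-w_a}$ is not new. It underlies the correspondence between exponential parameterization and Burg entropy mirror descent \cite[Example 4]{amid}, and it is used in \cite{lattimore,jia} to bound the weights from below. Barzdukas et al.\ \cite{barzdukas} study these variables and their differences for the same gradient flow, so \eqref{key} should be regarded as known; see also the related no-crossing result of Varre et al.\ \cite{varre}. What this note adds is the step \eqref{log}, which turns that identity directly into a regret bound, and the formula for $\dot\eta$ behind Theorem \ref{exact}.

Like the theorem it reproves, our argument concerns the o.d.e.\ only. Much of the extra work in \cite{lattimore,jia} pays for handling noise, which adds martingale and second order terms to \eqref{key}. We make no claim about that case.

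\subsubsection*{Appendix.}
The proof in \cite{walton} passes through the inequality
\[
rg(t)\le\frac{rg(0)}{1+rg(0)\,\alpha t/N^2}.
\]
This is not part of the theorem's statement, but for completeness we recover it too. Multiply \eqref{drift} by $rg-\Delta_a$ and sum over $a$. Since $\sum_ap_a(rg-\Delta_a)=0$ and $\sum_a\Delta_a=N\,rg(0)$, we get
\[
N\big(rg(0)-rg\big)=\eta\sum_ap_a(rg-\Delta_a)^2\ \ge\ \eta\,p_{a^\star}(rg)^2\ \ge\ 0 .
\]
By \eqref{path}, $N/p_{a^\star}=N^2-N\eta\;rg\le N^2-\eta\;rg$. Therefore $(N^2-\eta\;rg)\big(rg(0)-rg\big)\ge\eta\,(rg)^2$, which rearranges to
\[
rg\cdot\big(N^2+\eta\;rg(0)\big)\le N^2\,rg(0).
\]
The inequality now follows from $\eta\ge\alpha t$.

\end{document}
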